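\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{{\sf E}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\tr{\operatorname{tr}}
\def\inj{\mathrm{inj}}
\def\bk{\mathbf{k}}
\def\bO{\mathbf{O}}

\begin{document}

\title{Which Higher Correlations Can Be Estimated\\ on Arbitrarily Partitioned Non-negative Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative matrix or tensor $A=A^1+\cdots+A^s$ of side $n$ is shared among $s$ servers. Kannan, Vempala and Woodruff showed that its frequency moments can be estimated with a number of $O(\log n)$-bit words that does not grow with $n$. We determine which other correlations have this property. For a fixed connected pattern $H$ and fixed $s\ge2$, the homomorphism count of $H$ in $A$ behaves in one of three ways. (1) If the count is an iterated frequency moment, a $(1+\eps)$-approximation takes $O(1/\eps^2)$ words. (2) If $H$ is any other weakly norming pattern, a constant-factor approximation takes $O(1)$ words, but for some fixed $\eps>0$ a $(1+\eps)$-approximation takes an unbounded number of words. (3) For every remaining pattern there is $c>0$ such that even an $n^c$-approximation takes $\Omega(n^c)$ bits. The lower bounds hold for two servers and any number of rounds. Among connected graphs, the first class consists of the stars, and the second includes all even cycles and all complete bipartite graphs other than stars.
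\end{abstract}

\section{Introduction}
In the arbitrary partition model, server $t$ holds an array $A^t$ and the data set is the sum $A=A^1+\cdots+A^s$. Kannan, Vempala and Woodruff \cite{KVW} found two tasks in this model whose cost, measured in words, is independent of the number of data items. One is principal component analysis. The other is estimating a frequency moment $\sum_i A_i^k$ of non-negative data. Both are now well understood, the first by \cite{BWZ} and the second by \cite{WZ,EKMWZ}.

The second result of \cite{KVW} was aimed at a wider family of statistics, the higher-order correlations, with subgraph counts as the main example. The method applies to complete bipartite patterns when each row of the data lies on a single server, because the count is then a frequency moment of a vector to which the servers contribute additively. This leaves the general question open. Which patterns can be counted so cheaply when the partition is arbitrary? We answer it for all connected patterns, both for constant-factor and for $(1+\eps)$-approximation.

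A {\em pattern} $H$ of order $r$ has disjoint vertex sets $V_1,\ldots,V_r$, one for each mode of the data, and a list $E$ of $m\ge1$ edges $e=(e_1,\ldots,e_r)\in V_1\times\cdots\times V_r$. Edges may repeat, and every vertex lies in an edge. With $V=\bigcup_jV_j$, the count of $H$ in a tensor $A$ indexed by $[n]^r$ is
\[
H(A)=\sum_{\phi:V\to[n]}\ \prod_{e\in E}A_{\phi(e_1),\ldots,\phi(e_r)} .
\]
For $r=1$, the connected patterns give the frequency moments. For $r=2$ we get homomorphism counts of bipartite graphs; the cycle of length $2k$ gives the spectral moment $\tr(A^TA)^k$. In general $H(A)$ is the size of a self-join of the relation $A$. We do not require $\phi$ to be injective. With that requirement, merely detecting a connected graph with two or more edges already contains set disjointness.

Two classes of patterns will matter. We call $H$ an {\em iterated moment} if, after reordering the modes,
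\begin{equation}\label{eq:iter}
H(A)=\sum_{i_1}\Big(\sum_{i_2}\Big(\cdots\Big(\sum_{i_r}A_{i_1,\ldots,i_r}^{k_r}\Big)^{k_{r-1}}\cdots\Big)^{k_2}\Big)^{k_1}
\end{equation}
for positive integers $k_1,\ldots,k_r$. We call $H$ {\em weakly norming} if $H(\cdot)^{1/m}$ satisfies the triangle inequality on non-negative tensors of every size. This notion comes from extremal graph theory \cite{Hat,Lov,CL}. Iterated moments are weakly norming by Minkowski's inequality.

\paragraph{Model.}
The pattern and the number of servers are fixed, and $n$ grows. Each $A^t$ has entries in $\{0,1,\ldots,n\}$, and a word is $O(\log n)$ bits. One server acts as the central processor (CP) and exchanges messages with the others. An {\em $\alpha$-approximation} is an output $Y$ such that $Y\le H(A)\le\alpha Y$ with probability at least $2/3$. Our algorithms use private coins and $O(1)$ rounds. Our lower bounds allow shared coins, unlimited computation and any number of rounds.

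\paragraph{Our Results}
\paragraph{The classification.}

\begin{theorem}\label{thm:main}
Let $H$ be a connected pattern with $m$ edges, and let $s\ge2$.
\begin{enumerate}
\item[(a)] If $H$ is an iterated moment, then for $0<\eps\le1$ there is a $(1+\eps)$-approximation using $O(s^m/\eps^2)$ words.
\item[(b)] If $H$ is weakly norming but is not an iterated moment, there is an $s^{m-1}$-approximation using $O(s)$ words. However, there is $\eps_H>0$ such that every $(1+\eps_H)$-approximation uses $\omega(\log n)$ bits.
\item[(c)] If $H$ is not weakly norming, there is $c>0$ such that every $n^c$-approximation uses $\Omega(n^c)$ bits.
\end{enumerate}
\end{theorem}

So a connected pattern can be estimated to every fixed accuracy with $O(1)$ words exactly when it is an iterated moment. It can be estimated to within some constant factor with $n^{o(1)}$ bits exactly when it is weakly norming. The same holds for undirected graphs, where the $A^t$ are symmetric matrices and ``weakly norming'' refers to symmetric non-negative matrices.

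\begin{corollary}\label{cor:graphs}
For homomorphism counts of a connected simple graph with $m\ge1$ edges, conclusion (a) holds for stars, conclusion (b) for all other weakly norming graphs, and conclusion (c) for all remaining graphs.
\end{corollary}

Even cycles, hypercubes and complete bipartite graphs are weakly norming \cite{Hat}, as are the reflection graphs of \cite{CL}. In particular $K_{r,u}$ with $r,u\ge2$ falls under (b), so the assumption in \cite{KVW} that rows are not split among servers cannot be dropped. The path with three edges and all non-bipartite graphs fall under (c).

The algorithm in (a) applies the importance sampling of \cite{KVW} recursively. Its dependence on $s$ is within a factor $s$ of the $\Omega(s^{m-1})$ bound known for the $m$-th frequency moment \cite{WZ}, which is the case of diagonal tensors. Expressions like (\ref{eq:iter}) have been studied for data streams under the name of cascaded norms \cite{JW}. Part (c) combines the tensor power argument of Hatami \cite{Hat} with set disjointness. Most of our work goes into the lower bound in (b), where constant-factor approximation is easy.

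\paragraph{Patterns with a cycle.}
The {\em projection} of $H$ onto modes $j\ne l$ is the simple bipartite graph on $V_j\cup V_l$ with edges $(e_j,e_l)$, $e\in E$.

\begin{theorem}\label{thm:cycle}
Suppose a projection $F$ of $H$ contains a cycle. There is $\alpha_F>1$ such that, for every fixed $\alpha<\alpha_F$, an $\alpha$-approximation of $H(A)$ needs $\omega(\log n)$ bits. This holds for two servers whose tensors have $0/1$ entries and disjoint supports. If $F$ is the $4$-cycle, we may take $\alpha_F=4/3$.
\end{theorem}

The proof turns a product of rotations into a graph. Let $g\ge4$ and $d$ be even, and let $O_1,\ldots,O_g\in SO(d)$. Server 1 holds the matrices of odd index and server 2 those of even index. Under $\mu_0$ the matrices are independent and Haar distributed. Under $\mu_\pm$ the first $g-1$ are, and $O_1\cdots O_g=\pm I$. Put $\mu_1=(\mu_++\mu_-)/2$.

\begin{theorem}\label{thm:rot}
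Fix an even $g\ge4$ and any $K>0$. As $d\to\infty$, the acceptance probabilities under $\mu_0$ and $\mu_1$ of a protocol with at most $Kd^{1-2/g}$ bits differ by $o(1)$.
\end{theorem}

For $g=4$ this is a real version of the ABCD problem, for which Arunachalam, Girish and Lifshitz \cite{AGL} proved an $\Omega(\sqrt d)$ lower bound. Our graphs have $\log n=\Theta(d^{1-2/g})$, so a bound of that order would not exclude a constant number of words. We need every constant $K$. (It is remarked without proof in \cite{AGL} that the $O(\sqrt d)$-bit protocol of \cite{KL} for three matrices extends to four. Theorem \ref{thm:rot} shows that it does not.)

We use the Fourier expansion of \cite{AGL} and a variant of the Gaussian coupling of Ellis, Kindler, Lifshitz and Minzer \cite{EKLM}. The new step shows that each even term of the expansion is close to an even moment of a real random variable, and so cannot be noticeably negative. Averaging over two opposite correlations is an idea of Chakrabarti and Regev \cite{CR}. A related barrier for the vector-in-subspace problem \cite{KR} was recently passed by Wang \cite{Wang}.

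Our proof gives no rate in the bound $\omega(\log n)$. We do not know whether the patterns in class (b) have $(1+\eps)$-approximations with polylogarithmic communication.

\section{Iterated Moments and Norming Patterns}

\subsection{Upper bounds}
Since $H$ is a homogeneous polynomial with non-negative coefficients, $\sum_tH(A^t)\le H(A)$. If $H$ is weakly norming, we also have
\begin{equation}\label{eq:const}
H(A)\le\Big(\sum_tH(A^t)^{1/m}\Big)^m\le s^{m-1}\sum_tH(A^t).
\end{equation}
So the sum of the local counts is the approximation promised in (b).

Now let $H$ be as in (\ref{eq:iter}). For a prefix $p\in[n]^j$, define $Q_p(A)=A_p$ if $j=r$, and $Q_p(A)=\sum_iQ_{(p,i)}(A)^{k_{j+1}}$ otherwise. This polynomial has degree $m_j=k_{j+1}\cdots k_r$, and the empty prefix gives $Q_\emptyset=H$. Let $B_p=\sum_tQ_p(A^t)$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\medskip
{\sc NestedSample}$(p)$, for $p\in[n]^j$
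\begin{enumerate}
\item Each server sends $Q_p(A^t)$. If $j=r$ or $B_p=0$, CP returns $B_p$. Otherwise let $k=k_{j+1}$.
\item CP selects server $t$ with probability $Q_p(A^t)/B_p$. That server draws $i$ with probability $Q_{(p,i)}(A^t)^k/Q_p(A^t)$, and CP announces $i$.
\item Each server sends $Q_{(p,i)}(A^t)$. CP computes $\pi_i=\sum_tQ_{(p,i)}(A^t)^k/B_p$, the probability of drawing $i$.
\item CP makes $k$ independent calls to {\sc NestedSample}$((p,i))$ and returns the product of their results divided by $\pi_i$.
\end{enumerate}
}}
\end{center}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We show by downward induction on $j$ that the result $Y_p$ satisfies
\[
\E Y_p=Q_p(A),\qquad 0\le Y_p\le s^{m_j-1}B_p .
\]
This is clear if the call stops in step 1. Otherwise, given $i$, the product in step 4 has mean $Q_{(p,i)}(A)^k$. If $\pi_i=0$ then $Q_{(p,i)}(A)=0$, so $Y_p$ is unbiased. The product is at most
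\[
s^{m_j-k}B_{(p,i)}^k\le s^{m_j-1}\sum_tQ_{(p,i)}(A^t)^k=s^{m_j-1}\pi_iB_p ,
\]
which completes the induction. As $B_\emptyset\le H(A)$, we get $\E Y_\emptyset^2\le s^{m-1}H(A)^2$. By Chebyshev's inequality, the mean of $O(s^{m-1}/\eps^2)$ parallel runs has relative error at most $\eps/3$ with probability at least $2/3$, and CP divides it by $1+\eps/3$. Each run makes $O(1)$ calls of $O(s)$ words each.
\end{proof}

\subsection{Lower bound for patterns that are not weakly norming}
For $S\subseteq E$, let $H_S(A,B)$ be the sum defining $H$ with $A$ on the edges of $S$ and $B$ on the other edges. Then $H(A+B)=\sum_SH_S(A,B)$. Consider the inequality
\begin{equation}\label{eq:holder}
H_S(A,B)\le H(A)^{|S|/m}H(B)^{1-|S|/m}\qquad\text{for all $S$ and all $A,B\ge0$.}
\end{equation}
The next lemma is Hatami's argument \cite{Hat}, with the sizes recorded.

\begin{lemma}\label{lem:holder}
$H$ is weakly norming if and only if (\ref{eq:holder}) holds. If it fails, there are $\theta>1$ and $n_0$ with the following property. For each $k\ge1$ there are $M_k>0$ and non-negative integer tensors $A_k,B_k$, with side and entries at most $n_0^k$, such that
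\[
H(A_k),\,H(B_k)\le2^mM_k,\qquad H(A_k+B_k)\ge\theta^kM_k .
\]
\end{lemma}
\begin{proof}
Summing (\ref{eq:holder}) over $S$ gives the triangle inequality. Suppose (\ref{eq:holder}) fails. By continuity and scaling, it fails by a factor $\theta>1$ for some $A,B$ with positive integer entries. Both $H$ and $H_S$ are multiplicative under Kronecker products. Take
\[
A_k=\lceil H(B)^{k/m}\rceil A^{\otimes k},\qquad B_k=\lceil H(A)^{k/m}\rceil B^{\otimes k},\qquad M_k=H(A)^kH(B)^k .
\]
The upper bounds follow from $\lceil x\rceil\le2x$ for $x\ge1$, and $H(A_k+B_k)\ge H_S(A_k,B_k)\ge\theta^kM_k$. Once $\theta^k>4^m$, this violates the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $k$ be largest with $\theta^{k/2}n_0^k\le n$, and let $N=\lfloor\theta^{k/2}\rfloor=n^{\Omega(1)}$. Given sets $X,Y\subseteq[N]$, server 1 puts $A_k$ in the $i$-th diagonal block for each $i\in X$, and server 2 puts $B_k$ there for each $i\in Y$. All other entries and servers are zero. Since $H$ is connected, $H(A)$ is the sum of the counts of the blocks. It is at most $2^mNM_k$ if $X\cap Y=\emptyset$, and at least $N^2M_k$ otherwise. So any approximation factor below $2^{-m}N$ decides set disjointness, which needs $\Omega(N)$ bits \cite{KS,Raz}.
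\end{proof}

\subsection{Norming patterns without cycles}

\begin{lemma}\label{lem:forest}
A connected weakly norming pattern whose projections are all forests is an iterated moment.
\end{lemma}
\begin{proof}
For a non-empty set $J$ of modes, group the edges according to $(e_j)_{j\in J}$. We claim that these groups have equal size. Suppose there are $q$ of them, and let $S$ be one. Let $B$ be the all-ones tensor of side $N$. Let $A$ depend only on the indices in $J$, with independent uniform $0/1$ values. Then
\[
\E H_S(A,B)=\tfrac12N^{|V|},\qquad \E H(A)=(2^{-q}+O(1/N))N^{|V|},\qquad H(B)=N^{|V|}.
\]
Apply (\ref{eq:holder}) and Jensen's inequality, and let $N\to\infty$. We get $1/2\le2^{-q|S|/m}$. So every group has at most $m/q$ edges, and the claim follows.

By the claim for $\{j\}$, $\{l\}$ and $\{j,l\}$, all vertices on one side of a projection have the same degree. A forest has a leaf, so one side has all degrees equal to one. Hence, for any two modes, $e_l$ determines $e_j$ or $e_j$ determines $e_l$. Order the modes so that $e_{j+1}$ determines $e_j$. The vertices then form a rooted forest with levels $V_1,\ldots,V_r$, and the edges of $H$ are its root-to-leaf paths. There is a single root because $H$ is connected. By the claim, all vertices of $V_j$, $j<r$, have the same number $k_j$ of children, and all paths have the same multiplicity $k_r$. This is (\ref{eq:iter}).
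\end{proof}

\section{Patterns with a Cycle}

\subsection{From rotations to graphs}
Here we deduce Theorem \ref{thm:cycle} from Theorem \ref{thm:rot} and complete the classification. For $0<\rho<1$ and $x,y\in\R^d$, let
\[
W(x,y)=(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\langle x,y\rangle-\rho^2|x|^2-\rho^2|y|^2}{2(1-\rho^2)}\Big).
\]
This is the density of a $\rho$-correlated pair of standard Gaussian vectors with respect to an independent pair. Let $x,y$ be independent and let $j$ be fixed. When $d=1$, $\E W(x,y)^j$ is an even smooth function of $\rho$ near $0$, with value $1$ at $0$. Hence for all $d$ and all small $\rho$,
\begin{equation}\label{eq:Wmom}
\E W(x,y)^j\le\exp(C_j\rho^2d).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
We use $0/1$ tensors that vanish unless every index outside the two modes of $F$ equals $1$. Such a tensor is a matrix $A$, and $H(A)=F(A)$. Let $F$ have $a$ vertices, $b$ edges and girth $g$, and let $\nu\ge1$ be its number of $g$-cycles. Fix a large constant $\kappa$, and put
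\[
\rho=(\kappa/d)^{1/g},\qquad N=\lceil\exp(C\rho^2d)\rceil,\qquad\beta=N^{-1/(4b)},
\]
where $C>4bC_{b+1}$. Note that $\log N=\Theta(d^{1-2/g})$.

{\em The graph.} It has $g$ layers indexed by $\Z_g$. Each layer consists of $N$ independent standard Gaussian vectors, drawn with shared coins. The even layers are the rows of $A$ and the odd layers are its columns. The server holding $O_t$ joins $x$ in layer $t-1$ to $y$ in layer $t$ with probability $\min(1,\beta W(x,O_ty))$, independently for all pairs. The two servers create disjoint sets of edges and need no communication to do so.

View $\Z_g$ as a cycle, and let $\Phi$ be the set of homomorphisms $F\to\Z_g$ that send the row side to even layers. Fix the matrices $O_t$ and some $\phi\in\Phi$. For an edge $uv$ with $\phi(u)=t-1$ and $\phi(v)=t$, put $O_{uv}=O_t$ and $O_{vu}=O_t^T$. Define
\[
Z_\phi=\E\prod_{uv\in E(F)}W(x_u,O_{uv}x_v),
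\]
where the $x_u$ are independent standard Gaussian vectors.

{\em The count is concentrated.} We claim that, in probability and uniformly in the $O_t$,
\begin{equation}\label{eq:conc}
\frac{F(A)}{N^a\beta^b}=\sum_{\phi\in\Phi}Z_\phi+o(1).
\end{equation}
Each map of $V(F)$ into the graph contributes at most $N^{-a}\beta^{-b}=N^{1/4-a}$ to the left side. So the $O(N^{a-1})$ non-injective maps contribute $o(1)$. Maps with disjoint images contribute independently, so the variance is $O(N^{-1/2})$. An injective map with layers $\phi$ would have expected contribution $N^{-a}Z_\phi$ if the edge probabilities were not truncated at $1$. Since ${\bf 1}[\beta W>1]\le\beta W$, H\"older's inequality shows that truncation lowers $Z_\phi$ by at most $b\beta\,\E W^{b+1}$. This is $o(1)$ by (\ref{eq:Wmom}) and the choice of $C$, and (\ref{eq:conc}) follows.

{\em The value of $Z_\phi$.} Let ${\cal A}$ be the $ad\times ad$ matrix with blocks $O_{uv}$ on the edges of $F$ and zero blocks elsewhere. Let $D$ be block diagonal with blocks $\deg(u)I$. Let ${\cal B}$ be the non-backtracking matrix: its blocks are indexed by directed edges, the block $(uv,vw)$ is $O_{vw}$ when $w\ne u$, and all others are zero. Evaluating the Gaussian integral gives, for small $\rho$,
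\[
Z_\phi^{-2}=(1-\rho^2)^{(b-a)d}\det\big(I-\rho{\cal A}+\rho^2(D-I)\big)=\det(I-\rho{\cal B}).
\]
The second equality is the Ihara--Bass formula with coefficients in a representation \cite{Bass}. Therefore $\log Z_\phi=\sum_{j\ge1}\rho^j\tr({\cal B}^j)/(2j)$.

Now $\tr({\cal B}^j)$ is a sum over cyclically non-backtracking closed walks of length $j$, and each walk contributes the trace of the product of its blocks. There are no such walks for $j<g$. The terms with $j>g$ total $O(\rho^{g+1}d)=o(1)$. For $j=g$, each $g$-cycle of $F$ gives $2g$ walks. The image of a $g$-cycle under $\phi$ either winds once around $\Z_g$ or has winding number zero. In the first case the trace is $\tau d$, where $\tau=\tr(O_1\cdots O_g)/d$. In the second case the product cancels to $I$. If $\nu_\phi$ cycles wind, we obtain
\begin{equation}\label{eq:Psi}
\sum_\phi Z_\phi=\Psi(\tau)+o(1),\qquad \Psi(\tau)=\sum_{\phi\in\Phi}\exp\big(\kappa(\nu-\nu_\phi+\nu_\phi\tau)\big).
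\end{equation}

{\em Some cycle winds.} Take an edge $uw$ of a $g$-cycle, with $u$ on the row side. In $F-uw$, the distance from $u$ to $w$ is $g-1$. Send each vertex at distance $j\le g-1$ from $u$ in $F-uw$ to $j$. Send every other vertex to $g-2$ or $g-1$, according to its side. This gives $\phi\in\Phi$ with $\nu_\phi\ge1$. Mapping $F$ onto one edge gives $\nu_\phi=0$. Hence
\[
\alpha_F=\lim_{\kappa\to\infty}\frac{\Psi(1)}{\Psi(0)}=\frac{|\Phi|}{|\{\phi:\nu_\phi=0\}|}>1 .
\]
For the $4$-cycle this is $16/12$.

{\em The reduction.} Given $\alpha<\alpha_F$, choose $\kappa$ with $\Psi(1)>\alpha\Psi(0)$. Given $n$, take the largest even $d$ with $gN\le n$ and pad with zeros, so that $\log n=O(d^{1-2/g})$. The servers approximate the count twice, once with $O_1$ and once with $-O_1\in SO(d)$, using medians to make the error probability small. Under $\mu_0$ we have $\E\tau^2=d^{-2}$, so $\tau=o(1)$ in both runs with probability $1-o(1)$. Under $\mu_1$, one run has $\tau=1$. By (\ref{eq:conc}) and (\ref{eq:Psi}), the servers distinguish $\mu_0$ from $\mu_1$ with constant advantage. If the approximation used $O(\log n)$ bits for infinitely many $n$, this would contradict Theorem \ref{thm:rot}.
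\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and Corollary \ref{cor:graphs}]
Part (b) follows from (\ref{eq:const}), Lemma \ref{lem:forest} and Theorem \ref{thm:cycle}.

For undirected graphs, the count of a star is the iterated moment $\sum_i(\sum_jA_{ij})^m$. Inequality (\ref{eq:const}) is unchanged. So is the proof of (c), since Kronecker powers and block sums preserve symmetry. A weakly norming graph is bipartite and edge-transitive \cite{Lov,Sid}, and an edge-transitive tree is a star. So any other connected weakly norming graph is bipartite and has a cycle. The proof of Theorem \ref{thm:cycle} applies to it, with $A$ the adjacency matrix of the layered graph and $\Phi$ the set of all homomorphisms to $\Z_g$.
\end{proof}

\subsection{Moments on the orthogonal group}
It remains to prove Theorem \ref{thm:rot}. Write $g=2h$, so that each server's input lies in $SO(d)^h$. Expectations and $L_p$ norms refer to Haar measure unless stated otherwise. Constants may depend on $h$, and $\|\cdot\|$ is the Frobenius norm.

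The {\em level} of an irreducible representation $\lambda$ of $SO(d)$ is the least $k$ for which it occurs in $(\mathbb{C}^d)^{\otimes k}$. On such a representation $-I$ acts as $(-1)^k$. We use the following facts.
\begin{enumerate}
\item[(R1)] (Weyl; see \cite{GW}.) Let $k<d/2$. Let $\Pi_k$ be the orthogonal projection of $(\R^d)^{\otimes k}$ onto the traceless tensors, those for which every contraction of two indices vanishes. Its kernel contains only levels below $k$. Its range is $\bigoplus_\lambda Y_\lambda\otimes\lambda$, where $\lambda$ runs over the representations of level $k$ and $Y_\lambda$ over the irreducible representations of the symmetric group on $k$ letters, each once. All of these are real.
\item[(R2)] (Dimension formulas; see \cite{GW}.) In (R1), the ratio $w_\lambda=\dim\lambda/\dim Y_\lambda$ is at most $(d+k)^k/k!$. For fixed $k$ it is $(1+o(1))d^k/k!$.
\item[(R3)] (\cite{EKLM}.) There is $c>0$ such that for $1\le k\le cd$, every irreducible representation of level at least $k$ has dimension at least $(cd/k)^k$.
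\end{enumerate}
For a tensor $M$ of order $q$, let $\|M\|_\inj$ be the maximum of $\langle M,X_1\otimes\cdots\otimes X_q\rangle$ over unit vectors $X_j$. Let $U$ be a homogeneous harmonic polynomial of degree $q\ge1$ in independent standard Gaussians, and let $p\ge2$. Then
\begin{equation}\label{eq:gauss}
\|U\|_p\le p^{q/2}\|U\|_2,\qquad
\|U\|_p\le C_q\big(p^{q/2}\|\nabla^qU\|_\inj+p^{(q-1)/2}\|\nabla^qU\|\big).
\end{equation}
The first inequality is Gaussian hypercontractivity. The second follows from Lata{\l}a's moment bound \cite{Lat}, in the form for general polynomials given in \cite{AW}: the lower derivatives of $U$ have mean zero, and we bound every partition norm except the injective one by the Frobenius norm.

In this subsection, denote one server's input by $(O_1,\ldots,O_h)$. Let $\bk=(k_1,\ldots,k_h)$ with all $k_i<d/2$ and $q=\sum_ik_i$. Put $\bO^\bk=\bigotimes_iO_i^{\otimes k_i}$ and $\Pi=\bigotimes_i\Pi_{k_i}$. We regard a matrix on $(\R^d)^{\otimes q}$ also as a tensor of order $q$ over the space $\R^{d\times d}$, and injective norms refer to this view. Call $M$ {\em reduced} if $M=\Pi M\Pi$ and $M$ is symmetric within each of the $h$ groups of factors.

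A function {\em has levels $\bk$} if, in each argument $O_i$, it is a combination of matrix entries of representations of level $k_i$. By (R1), the real functions of this kind are the $u=\langle M,\bO^\bk\rangle$ with $M$ reduced. A reduced $M$ is a direct sum of blocks $M_{\boldsymbol\lambda}$, one for each $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_h)$, and each block acts as the identity on $\bigotimes_iY_{\lambda_i}$. Schur orthogonality gives
\begin{equation}\label{eq:schur}
\|u\|_2^2=\sum_{\boldsymbol\lambda}\frac{\|M_{\boldsymbol\lambda}\|^2}{w_{\lambda_1}\cdots w_{\lambda_h}} .
\end{equation}

\begin{lemma}\label{lem:mom}
Let $u=\langle M,\bO^\bk\rangle$ with $M$ reduced, and let $p\ge2$. Then $\|u\|_p\le(Cp)^{q/2}\|u\|_2$. Moreover, for fixed $\bk$ and $d\to\infty$,
\[
\|u\|_p\le C_q(p/d)^{q/2}\big(\|M\|_\inj+(p^{-1/2}+o(1))\|M\|\big).
\]
\end{lemma}
\begin{proof}
We may assume $q\ge1$. Write a standard Gaussian $d\times d$ matrix in polar form, $G=\sqrt d\,OS$. Then $O$ is Haar distributed on $O(d)$ and independent of the positive matrix $S$, whose law is invariant under conjugation. The symmetric matrix $\E S^{\otimes k}$ commutes with $O(d)$ and with permutations of the factors. So it acts on $Y_\lambda\otimes\lambda$ as a scalar $\sigma_\lambda$. We need two estimates for these scalars.

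First, for a unit vector $v\in Y_\lambda\otimes\lambda$, Jensen's inequality and the fact that $\E\log S$ is scalar give
\[
\sigma_\lambda\ge\exp\big(\E\langle v,\log(S^{\otimes k})v\rangle\big)=\exp\Big(\frac kd\,\E\log\det S\Big)\ge e^{-3k/2}.
\]
In the last step we used that $d^d\det S^2$ is distributed as a product of variables $\chi^2_1,\ldots,\chi^2_d$, and that $\E\log\chi_j^2\ge\log j-2$.

Second, fix $k$ and put $\sigma=\E\tr S/d\ge e^{-3/2}$. The permutations of $e_1\otimes\cdots\otimes e_k$ are traceless and span the regular representation of the symmetric group, so we can choose $v$ in their span. Then $\langle v,S^{\otimes k}v\rangle$ depends only on the top left $k\times k$ block of $S$. This block is $\sigma I+o(1)$ in probability. Indeed, the eigenvectors of $S$ are Haar distributed, its operator norm has bounded moments, and $\tr S/d$ is a $(1/d)$-Lipschitz function of $G$. Since the moments are bounded, $\sigma_\lambda=\sigma^k+o(1)$.

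Now take independent $G_1,\ldots,G_h$ and set
\[
\tilde M=\sum_{\boldsymbol\lambda}\frac{M_{\boldsymbol\lambda}}{\sigma_{\lambda_1}\cdots\sigma_{\lambda_h}},\qquad U=\Big\langle\tilde M,\bigotimes_iG_i^{\otimes k_i}\Big\rangle .
\]
Then $u=d^{-q/2}\,\E[U\mid O_1,\ldots,O_h]$. Conditioning on all determinants being $1$ costs a factor at most $2^h$, so $\|u\|_p\le2^hd^{-q/2}\|U\|_p$. Because $\tilde M$ is reduced, $U$ is harmonic and $\|U\|_2^2=\|\tilde M\|^2\prod_ik_i!$. By the first estimate, (R2) and (\ref{eq:schur}), this is at most $e^{3q}(2d)^q\|u\|_2^2$. The first inequality in (\ref{eq:gauss}) now gives the first claim.

For fixed $\bk$, the second estimate gives $\|\tilde M-\sigma^{-q}M\|=o(\|M\|)$. Also $\nabla^qU$ is a sum of $q!$ permuted copies of $\tilde M$. The second inequality in (\ref{eq:gauss}) gives the second claim.
\end{proof}

If $f$ is a probability density with $f\le e^L$, H\"older's inequality gives
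\begin{equation}\label{eq:dens}
|\E[fu]|\le e^{L/p}\|u\|_p .
\end{equation}
We will use this to show that the low-level Fourier coefficients of $f$ are close to moments of a random vector of bounded dimension. We first check that $\Pi$ has little effect on product tensors.

\begin{lemma}\label{lem:prod}
For fixed $\bk$ and any product $X=X_1\otimes\cdots\otimes X_q$ of $d\times d$ matrices, $\|X-\Pi X\Pi\|=o(\|X\|)$, uniformly in $X$.
\end{lemma}
\begin{proof}
The rows and columns of $X$ are product vectors. So it suffices to find a traceless tensor within $o(1)$ of any product $v=v_1\otimes\cdots\otimes v_k$ of unit vectors. Let $Z$ be a uniformly random linear isometry from the span of the $v_j$ into its orthogonal complement. The complex vectors $z_j=v_j+\sqrt{-1}\,Zv_j$ satisfy $z_j^Tz_l=0$ for all $j,l$. Hence the real part of $\E\bigotimes_jz_j$ is traceless.

On expanding, one term is $v$. Each of the other $2^k-1$ terms has norm $\|\E\bigotimes_{j\in J}Zv_j\|$ for some non-empty $J$. With $Z'$ an independent copy of $Z$, the square of this norm is $\E\prod_{j\in J}\langle Zv_j,Z'v_j\rangle\le(d-k)^{-1/2}$.
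\end{proof}

\begin{lemma}\label{lem:struct}
Fix $k\ge1$ and $\delta>0$, and let $\bk=(k,\ldots,k)$ and $q=hk$. Let $L\to\infty$ with $d$, and put $\eta=(L/d)^{q/2}$. For a probability density $f\le e^L$ on $SO(d)^h$, let $T=\E[f\,\Pi\bO^\bk]$. Then $\|T\|\le C_q\eta$. For all large $d$, uniformly in $f$, there is an orthogonal projection $P$ of $\R^{d\times d}$ such that
\[
\Big\|T-\E\Big[f\bigotimes_i(PO_i)^{\otimes k}\Big]\Big\|\le\delta\eta .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:mom} and (\ref{eq:dens}) with $p=L$, every reduced $M$ satisfies
\begin{equation}\label{eq:dual}
|\langle T,M\rangle|\le C_q\eta\big(\|M\|_\inj+o(\|M\|)\big).
\end{equation}
The tensor $T$ is reduced, and taking $M=T$ bounds $\|T\|$.

Let $\zeta>0$ be a small constant. For each of the $q$ factors, flatten $T$ into a matrix whose rows are indexed by that factor, and take the left singular vectors with singular value above $\zeta\eta$. Let ${\cal U}\subseteq\R^{d\times d}$ be the span of all these vectors, and let $P$ project onto it. Then $\dim{\cal U}=O_q(\zeta^{-2})$. Put $T_0=P^{\otimes q}T$ and $R=T-T_0$. Applying $P$ one factor at a time shows that $\|R\|_\inj\le q\zeta\eta$.

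The tensor $T_0$ is a sum of boundedly many products of norm $O(\eta)$. By Lemma \ref{lem:prod}, the reduced tensor $\Pi R\Pi=T-\Pi T_0\Pi$ is within $o(\eta)$ of $R$. So (\ref{eq:dual}) gives
\[
\|R\|^2=\langle T,R\rangle=\langle T,\Pi R\Pi\rangle\le C_q(q\zeta+o(1))\eta^2 .
\]
Choose $\zeta$ so that $\|R\|\le\delta\eta/2$ for large $d$.

It remains to compare $T_0$ with $T_1=\E[f\bigotimes_i(PO_i)^{\otimes k}]$. Both lie in ${\cal U}^{\otimes q}$. Take a unit tensor $X$ in this space and let $u=\langle X,\bO^\bk\rangle$. For a matrix $Y$ with $\|Y\|=1$, Lemma \ref{lem:mom} gives $\|\langle Y,O_i\rangle\|_{2q}=O(d^{-1/2})$. Since $\dim{\cal U}$ is bounded, $\|u\|_2=O(d^{-q/2})$. Now
\[
\langle X,T_1-T_0\rangle=\E\big[f\,\langle X,(I-\Pi)\bO^\bk\rangle\big].
\]
By (R1), the function multiplying $f$ is the sum of the components of $u$ whose levels add up to at most $q-1$. There are boundedly many, and each has $L_2$ norm at most $\|u\|_2$. By Lemma \ref{lem:mom} and (\ref{eq:dens}) with $p=L$, the expectation is $O(L^{(q-1)/2}d^{-q/2})=o(\eta)$. So $\|T_1-T_0\|=o(\eta)$.
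\end{proof}

\subsection{Lower bound for products of rotations}

\begin{lemma}\label{lem:rect}
Fix $K>0$ and let $L=\lceil Kd^{1-1/h}\rceil$. Uniformly over probability densities $f(O_1,O_3,\ldots,O_{g-1})$ and $f'(O_2,O_4,\ldots,O_g)$ bounded by $e^L$,
\[
\E_{\mu_1}[ff']\ge1-o(1).
\]
\end{lemma}
\begin{proof}
Define a bilinear form by
\[
[X_1\otimes X_3\otimes\cdots\otimes X_{g-1},\ X_2\otimes X_4\otimes\cdots\otimes X_g]=\tr(X_1X_2\cdots X_g).
\]
It pairs each entry of its first argument with exactly one entry of the second, so $|[T,T']|\le\|T\|\|T'\|$. For an irreducible unitary representation $\lambda$, let $\hat f(\lambda)=\E[f\,\lambda(O_1)\otimes\lambda(O_3)\otimes\cdots]$, define $\hat f'(\lambda)$ in the same way, and put
\[
t_\lambda=\dim\lambda\cdot\E_{\mu_0}\big[ff'\tr\lambda(O_1\cdots O_g)\big]=\dim\lambda\cdot[\hat f(\lambda),\hat f'(\lambda)].
\]
Let $\ell_k$ be the sum of the $t_\lambda$ of level $k$, so that $\ell_0=1$. Let $f_k$ and $f'_k$ be the components of $f$ and $f'$ with levels $(k,\ldots,k)$. By Plancherel's theorem, the sum of $(\dim\lambda)^h\|\hat f(\lambda)\|^2$ over level $k$ is at most $\|f_k\|_2^2$. If $D_k$ is the least dimension at level $k$, Cauchy--Schwarz gives
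\begin{equation}\label{eq:cs}
\sum_{\lambda\text{ of level }k}|t_\lambda|\le D_k^{1-h}\|f_k\|_2\|f'_k\|_2 .
\end{equation}
Fourier inversion at $\pm I$ gives $\E_{\mu_\pm}[ff']=\sum_k(\pm1)^k\ell_k$ when $f$ and $f'$ are polynomials. This extends to all of $L_2$, by (\ref{eq:cs}) and because each server's input is Haar distributed under $\mu_\pm$. Thus
\begin{equation}\label{eq:even}
\E_{\mu_1}[ff']=1+\ell_2+\ell_4+\cdots .
\end{equation}

{\em High levels.} We have $L=o(d)$ and $\|f\|_2\|f'\|_2\le e^L$. By (R3) and (\ref{eq:cs}), the levels above $L$ contribute at most $(cd/L)^{-L}e^L=o(1)$ in absolute value.

For $1\le k\le L$, apply (\ref{eq:dens}) and Lemma \ref{lem:mom} to $u=f_k$ with $p=2L/k$. Since $\E[ff_k]=\|f_k\|_2^2$, we get $\|f_k\|_2\le(CL/k)^{hk/2}$, and likewise for $f'$. As $L^h=O(d^{h-1})$,
\begin{equation}\label{eq:dom}
\sum_{\lambda\text{ of level }k}|t_\lambda|\le\Big(\frac k{cd}\Big)^{(h-1)k}\Big(\frac{CL}k\Big)^{hk}\le\Big(\frac{C_K}k\Big)^k .
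\end{equation}
These bounds are summable and do not depend on $d$. By (\ref{eq:even}), it suffices to show that $\ell_k\ge-o(1)$ for each fixed even $k\ge2$.

{\em A fixed even level.} Let $T,T'$ be the tensors of Lemma \ref{lem:struct} for $f,f'$. By (R1),
\[
[T,T']=\E_{\mu_0}\big[ff'\tr\big(\Pi_k(O_1\cdots O_g)^{\otimes k}\big)\big]=\sum_{\lambda\text{ of level }k}t_\lambda/w_\lambda .
\]
So $\ell_k=\frac{d^k}{k!}[T,T']+o(1)$, by (R2) and (\ref{eq:dom}). Fix $0<\delta<1$ and replace $T$ and $T'$ by their approximations from Lemma \ref{lem:struct}, with projections $P$ and $P'$. This changes $[T,T']$ by $O(\delta\eta^2)$, and $d^k\eta^2=(L^h/d^{h-1})^k=O(1)$. Hence
\[
\ell_k\ge\frac{d^k}{k!}\,\E_{\mu_0}\Big[ff'\,\big(\tr\big[(PO_1)(P'O_2)\cdots(PO_{g-1})(P'O_g)\big]\big)^k\Big]-O(\delta)-o(1),
\]
where the constant in $O(\delta)$ depends only on $h$, $k$ and $K$. The expectation is non-negative, since $f,f'\ge0$, the trace is real and $k$ is even. As $\delta$ was arbitrary, $\ell_k\ge-o(1)$.
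\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rot}]
Fix the coins, and let $L=\lceil2Kd^{1-1/h}\rceil$. The transcripts partition the inputs into at most $2^{L/2}$ rectangles. Those with $\mu_0(R)<e^{-L}$ have total $\mu_0$-measure $o(1)$. In every other rectangle, both sides have measure at least $e^{-L}$. Lemma \ref{lem:rect}, applied to their normalized indicators, gives $\mu_1(R)\ge(1-o(1))\mu_0(R)$. Therefore $\sum_R\max(0,\mu_0(R)-\mu_1(R))=o(1)$. This sum is the total variation distance between the two distributions of the transcript.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AW} R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. {\em Probab. Theory Related Fields} 162, 2015.
\bibitem{AGL} S. Arunachalam, U. Girish and N. Lifshitz. One clean qubit suffices for quantum communication advantage. arXiv:2310.02406.
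\bibitem{Bass} H. Bass. The Ihara--Selberg zeta function of a tree lattice. {\em Internat. J. Math.} 3, 1992.
\bibitem{BWZ} C. Boutsidis, D. Woodruff and P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC 2016.
\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. {\em SIAM J. Comput.} 41, 2012.
\bibitem{CL} D. Conlon and J. Lee. Finite reflection groups and graph norms. {\em Adv. Math.} 315, 2017.
\bibitem{EKLM} D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. STOC 2024.
\bibitem{EKMWZ} H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff and P. Zhong. Optimal communication for classic functions in the coordinator model and beyond. arXiv:2403.20307.
\bibitem{GW} R. Goodman and N. Wallach. {\em Symmetry, Representations, and Invariants}. Springer, 2009.
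\bibitem{Hat} H. Hatami. Graph norms and Sidorenko's conjecture. {\em Israel J. Math.} 175, 2010.
\bibitem{JW} T. S. Jayram and D. Woodruff. The data stream space complexity of cascaded norms. FOCS 2009.
\bibitem{KS} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. {\em SIAM J. Discrete Math.} 5, 1992.
\bibitem{KVW} R. Kannan, S. Vempala and D. Woodruff. Principal component analysis and higher correlations for distributed data. COLT 2014; arXiv:1304.3162.
\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.
\bibitem{KL} H. Klauck and D. Lim. The power of one clean qubit in communication complexity. MFCS 2021.
\bibitem{Lat} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. {\em Ann. Probab.} 34, 2006.
\bibitem{Lov} L. Lov\'asz. {\em Large Networks and Graph Limits}. AMS, 2012.
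\bibitem{Raz} A. Razborov. On the distributional complexity of disjointness. {\em Theoret. Comput. Sci.} 106, 1992.
\bibitem{Sid} A. Sidorenko. Weakly norming graphs are edge-transitive. arXiv:2003.13598.
\bibitem{Wang} C. Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052.
\bibitem{WZ} D. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.
\end{thebibliography}

\end{document}
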